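# Two Lipschitz Bounds Can Make the Tightest Disturbance Support Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Output-Lifted Learning Model Predictive Control bounds unmodelled dynamics using trajectory data and a finite list of incremental quadratic constraints. We ask how tight such a bound can be made. For one constraint of gain type, the smallest valid disturbance support is computable. We show that this fails for a fixed pair of constraints in dimension twelve, each a Euclidean Lipschitz bound on a group of disturbance components. No algorithm approximates the support within any constant factor, even from noise-free rational data that come from an admissible system and lie inside the state constraints. Consistency of data with the two bounds is also undecidable. These examples meet the bounds with equality. When the data leave a known positive margin, the extent of the support can be computed to any accuracy. Constant-factor approximation is still NP-hard when the dimension varies and the margin is inverse polynomial.

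## I. Introduction

Set-membership identification describes an unknown function by all the candidates that agree with measurements and prior knowledge. For a scalar function with a known Lipschitz constant, the tightest resulting bounds have a closed form [1]. Tightness matters in robust Model Predictive Control (MPC), because the disturbance bound determines how much of the constraint set is given up.

Nair, Bujarbaruah and Borrelli [2] enclose the graph of a vector-valued Lipschitz map by intersecting one quadratic set per sample. In their Robust Output-Lifted Learning MPC, Nair and Borrelli [3] extend this to any finite list of incremental quadratic constraints, so that several kinds of side information can be combined. Their Proposition 2 encloses the graph, and their Theorem 1 bounds the disturbance support by semidefinite programming. Both are outer bounds. This leaves open whether a better procedure could come close to the smallest valid support.

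For one Euclidean Lipschitz bound, Kirszbraun's theorem [4] shows that pairwise comparison with the samples loses nothing. Ryu, Taylor, Bergeling and Giselsson [5] showed that pairwise conditions can fail for intersections of operator classes. Rubbens and Hendrickx [6] characterize exact conditions through one-point extension, and [7] strengthens inexact conditions iteratively. Losses in Lipschitz extension into non-Euclidean norms are studied in [8], [9]. These results concern particular tests or the size of the loss, and do not exclude a computable exact description. Undecidability has recently been proved for stability of linear MPC [10]. To our knowledge, it has not been shown for convex Lipschitz side information.

Our contributions concern one explicit pair of Lipschitz bounds and noise-free data.

1. In dimension twelve, no algorithm approximates the smallest valid support within any constant factor. For a linear nominal model, every algorithm that returns a valid box or ellipsoid sometimes empties the tightened state constraints, although the exact support leaves 99% of each side.
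2. In the same dimension, consistency with the two bounds is undecidable for a fixed number of rational samples.
3. If the data leave a known margin in the bounds, a grid method computes the extent of the support to any accuracy. In variable dimension, constant-factor approximation is NP-hard even with an inverse polynomial margin.

Simulating a machine with mirrors or piecewise affine motion is an old idea [11], [12]. Here the mirrors must be created by finitely many samples, and a global map obeying both bounds must exist around them. The simulation must also withstand perturbations, because Lipschitz functions detect approximate computations as well as exact ones.

Section II states the problem, and Section III constructs the data. Section IV proves the lower bounds, which Section V applies to constraint tightening. The propositions are proved in the Appendix.

## II. Problem Formulation

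### A. System Model and Uncertainty Description

The model of [3] is
$$x_{t+1}=f(x_t,u_t)+d_t,\qquad d_t\in D(x_t,u_t),$$
with known $f$, box constraints $\mathcal X\subset\mathbb R^n$ and $\mathcal U\subset\mathbb R^m$, and an unknown map $D$ with nonempty compact values. Write $z=(x,u)$, and let $\Delta$ denote the difference between two points. Any two points of the graph of $D$ satisfy
$$\begin{bmatrix}1\\ \Delta z\\ \Delta d\end{bmatrix}^{\!\top}Q\begin{bmatrix}1\\ \Delta z\\ \Delta d\end{bmatrix}\ge0\qquad\forall Q\in\mathcal Q,\tag{1}$$
where $\mathcal Q$ is known and finite.

A trajectory provides samples $(z_t,d_t)$. The *exact support* $\mathcal D^\star$ is the union of $D(z)$ over $z\in\mathcal X\times\mathcal U$ and over all maps $D$ that satisfy (1) and contain the samples. It is the smallest disturbance bound that the available information justifies.

### B. Background: A Single Constraint

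Unmarked norms are Euclidean. Kirszbraun's theorem states that a 1-Lipschitz map from a subset of one Euclidean space into another has a 1-Lipschitz extension to the whole space. The following is a routine consequence.

**Proposition 1.** *Suppose (1) is the single constraint*
$$\|A\Delta d-B\Delta z\|^2\le\|G\Delta z\|^2+\gamma^2,$$
*where $A$ has full row rank, and finitely many samples satisfy it pairwise. A point $(z,d)$ lies on the graph of some consistent $D$ if and only if it satisfies the constraint against each sample.*

Thus the envelope of [3, Proposition 2] is exact in this case, which includes [3, Example 1]. For rational problem data, $\mathcal D^\star$ is then a projection of an explicit semialgebraic set, and is computable by quantifier elimination [13].

### C. Two Lipschitz Bounds

Split the disturbance as $d=(a,b,c)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$, fix $L=5/4$, and impose
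$$|\Delta a|^2+|\Delta b|^2\le\|\Delta x\|^2,\qquad |\Delta b|^2+\|\Delta c\|^2\le L^2\|\Delta x\|^2.\tag{2}$$
This is (1) with two diagonal matrices. It forces $D(x,u)=\{d(x)\}$, where $d$ is 1-Lipschitz into the norm
$$\|d\|_*=\max\{\|(a,b)\|,\ \|(b,c)\|/L\}.$$
In particular, the admissible maps form a convex set.

**Definition 1.** An *interpolant* is a map on $\mathbb R^n$ that satisfies (2) and matches the samples. An *instance* is a rational box $\mathcal X$ with a finite nonempty set of rational samples $(x_t,d_t)$, $x_t\in\mathcal X$, that has an interpolant. Its *extent* is
$$J=\sup\{|a|:(a,b,c)\in\mathcal D^\star\}.$$
The instance has *margin* $\mu\in(0,1)$ if some interpolant is $(1-\mu)$-Lipschitz into $\|\cdot\|_*$.

*Approach overview.* The second bound in (2) will determine $b$ on certain polytopes, called mirrors. Between corresponding points of neighbouring mirrors, $b$ changes at the largest rate that the first bound allows. Hence $a$ takes equal values at these points. The resulting equalities will encode a counter machine.

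## III. Construction of the Data

### A. Matching Systems

Let $\kappa=1/100$, and write $H_\nu=I-2\nu\nu^\top$ for a unit vector $\nu$. Polytopes are given by their vertices.

**Definition 2.** A *matching system* in $\mathbb R^r$ consists of:

- a finite set of *charts* and a rational polytope $K\subset\{\xi:\|\xi\|\le\kappa\}$;
- two rational *terminals* $(q^\circ,\xi^\circ)$ and $(q^*,\xi^*)$, each a chart with a point of $K$;
- finitely many *rules* $(q,q',P,T)$. Here $q,q'$ are charts, $P$ is a nonempty rational polytope, and $T=H_{\nu'}H_\nu$ for specified rational unit vectors. The sets $P$, $H_\nu P$ and $TP$ lie in $K$.

A *solution* assigns a continuous function $F_q:K\to\mathbb R$ to each chart so that, for every rule,
$$F_{q'}(T\xi)=F_q(\xi)\qquad\forall\xi\in P.$$
The system is *rigid* if every solution has equal values at the two terminals. For $0<\sigma\le\kappa$, it is *$\sigma$-flexible* if some solution consists of $\frac12$-Lipschitz functions and takes the values $0$ and $\sigma$ at the respective terminals.

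A two-counter machine has an initial state $q_0$ and a halting state $q_H\ne q_0$. Each state other than $q_H$ has exactly one instruction, of one of the two types in the table below. By Minsky's theorem [14], we can fix a machine $\mathsf M$ for which halting from the counter values $(N,0)$, $N\ge1$, is undecidable.

Identify $\mathbb R^8$ with $\mathbb C^4$ and write $\xi=(p_1,p_2,y,y')$. Set
$$\omega=\Big(\frac{3+4\mathrm i}{5}\Big)^2,\qquad s(\xi)=\operatorname{Re}(y-y'),\qquad s_N=\min_{1\le j\le N}(1-\operatorname{Re}\omega^j).$$
The only roots of unity in $\mathbb Q(\mathrm i)$ are $\pm1,\pm\mathrm i$. Therefore $s_N>0$, and the powers of $\omega$ are dense in the unit circle. A counter value $\ell$ will be stored as $\omega^\ell$.

The charts are the states of $\mathsf M$ and one further chart $q_S$. Take $K=[-3,3]^8$. The rules are listed below, with each polytope cut out of $[-2,2]^8$ by the stated condition.

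| Purpose | Charts | Condition | Map |
|---|---|---|---|
| Rotation at the start | $q_S,q_S$ | none | $y'\mapsto\omega y'$ |
| Rotation at the end | $q_H,q_H$ | none | $y\mapsto\omega y$ |
| Entry | $q_S,q_0$ | $p_1=\omega^N,\ p_2=1,\ 0\le s\le s_N$ | identity |
| At $q$, increment counter $i$ and go to $q'$ | $q,q'$ | $\operatorname{Re}(\omega p_i)\le1-s$ | $p_i\mapsto\omega p_i$ |
| At $q$, go to $q'$ if counter $i$ is zero, | $q,q'$ | $p_i=1$ | identity |
| and otherwise decrement it and go to $q''$ | $q'',q$ | $\operatorname{Re}(\omega p_i)\le1-s$ | $p_i\mapsto\omega p_i$ |

Multiplication by $\omega$ is the product of the reflections with normals $1$ and $(3+4\mathrm i)/5$ in the relevant coordinate. The identity is one coordinate reflection applied twice. Both terminals lie in $q_S$, with
$$\xi^\circ=(\omega^N,1,-1,1),\qquad \xi^*=(\omega^N,1,1,1).$$
Finally, scale all polytopes and points by $1/900$, so that $K$ lies in the ball of radius $\kappa$.

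**Proposition 2.** *This system is rigid if $\mathsf M$ halts on $N$. Otherwise it is $1/4500$-flexible.*

### B. A Network of Mirrors

Fix any matching system and an integer $k\ge1$. Take $k$ copies of the system. Join copies $j$ and $j+1$ by an identity rule on a single point: the terminal $(q^*,\xi^*)$ for odd $j$, and $(q^\circ,\xi^\circ)$ for even $j$.

Give each rule $(q,q',P,H_{\nu'}H_\nu)$ its own *auxiliary chart* $\bar q$. Replace the rule by two *wires*, $(q,\bar q,P,\nu)$ and $(q',\bar q,TP,\nu')$. A wire $(q,\bar q,P,\nu)$ stands for the equation
$$F_{\bar q}(H_\nu\xi)=F_q(\xi)\qquad\forall\xi\in P.\tag{3}$$
Since $H_{\nu'}T=H_\nu$, the two wire equations imply the rule.

*Block* $j$ contains the charts of copy $j$, the auxiliary charts of its rules, and the auxiliary chart of the rule joining it to copy $j+1$. Let $W$ be one plus the number of charts and rules in a single copy. Assign the charts of block $j$ distinct even *columns* in $(2W(j-1),2Wj]$. Number the wires $1,\dots,n_w$.

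*Nodes and links.* Work in $\mathbb R^r\times\mathbb R^3$, and let $e_1,e_2,e_3$ be the basis of the second factor.

- A non-auxiliary chart in column $i$ becomes a *bus*, the path with nodes $ie_1+\ell e_3$ for $\ell=0,\dots,2n_w$. The bus of an auxiliary chart is defined in the same way and shifted by $2e_2$.
- Wire number $\ell$ starts on the bus of $q$ at level $2\ell$. It reaches the bus of $\bar q$ by the unit steps
$$e_2,\quad \nu,\quad \pm e_1,\dots,\pm e_1,\quad-\nu,\quad e_2,$$
where all the middle steps point towards the column of $\bar q$.

Consecutive nodes of a bus or wire are *linked*. Distinct unlinked nodes are at distance at least $\sqrt2$. Indeed, different buses have different even columns, and different wires have different even levels. Every remaining pair lies in a common orthonormal lattice, and its distance is one only along a link.

Let $\chi_m\in\{0,1\}$ be the parity of the sum of the last three coordinates of a node $m$, with one added if its $\mathbb R^r$ part is nonzero. Linked nodes have opposite parity.

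*Frames.* Let $V_m$ be the set of link directions leaving $m$. Any two are orthogonal or opposite. For $v\ne w$ in $V_m$, let $S_{vw}$ be the reflection exchanging them, and put $S_{vv}=I$.

For $v\in V_m$ we define a linear isometry $E_{m,v}:\mathbb R^r\to v^\perp$. At a bus node it is the inclusion. At an interior node of a wire it is
$$E_{m,v}\xi=\xi+\langle\nu,\xi\rangle(\phi-\nu).$$
Here $\phi=\nu$ on the first link of the wire, $\phi=-\nu$ on the last, and $\phi=-e_2$ on all others.

The first bend exchanges $\nu$ and $-e_2$, and the last bend exchanges $-e_2$ and $-\nu$. The reflections in between fix $e_2$. All of them fix $\mathbb R^r\cap\nu^\perp$. Consequently, for $v,w\in V_m$ and $m'=m+v$,
$$E_{m,w}=S_{vw}E_{m,v},\qquad E_{m,v}=E_{m',-v}T_{mm'},\tag{4}$$
where $T_{mm'}=H_\nu$ on the last link of a wire and $T_{mm'}=I$ otherwise.

*Mirrors.* At a bus node, set $P_m=K$ and $\tau_m=0$. At an interior wire node with directions $v,w$, let $P_m$ be the polytope of the wire and set $\tau_m(\xi)=\langle w,E_{m,v}\xi\rangle$. Define
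$$\iota_m\xi=E_{m,v}\xi+\tau_m(\xi)v.\tag{5}$$
This vector is orthogonal to $v-w$, so $S_{vw}$ fixes it. By (4), formula (5) holds for every $v\in V_m$ with the same $\tau_m$. Also, $|\tau_m|\le\kappa$ on $P_m$.

### C. Samples and State Constraints

Add one coordinate $t$, so that $n=r+4$. The *mirror* at $m$ consists of the points
$$x_m(\xi,t)=(m+\iota_m\xi,\ t),\qquad \xi\in P_m,\quad |t|\le k.$$
On it, define the reference values
$$b^0=\chi_m+(-1)^{\chi_m}\tau_m(\xi),\qquad c^0=\big(L\xi,\ \tfrac34\tau_m(\xi),\ Lt\big).\tag{6}$$
The samples assign $d=(0,b^0,c^0)$ to two kinds of points:

- the points $x_m(\xi,\pm k)$, for every node $m$ and every vertex $\xi$ of $P_m$;
- the *anchors* $x_{m^\circ}(\xi^\circ,t)$, for all integers $|t|\le k$, where $m^\circ$ is a fixed node on the bus of $q^\circ$ in the first copy.

All samples lie in the box
$$\mathcal X=[-1,1]^r\times[0,2Wk+1]\times[-1,3]\times[-1,2n_w+1]\times[-k,k].$$
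They are rational, and can be listed in time polynomial in $k$ and the size of the matching system.

The next two propositions show that the samples enforce the wire equations, and that slowly varying solutions of those equations are attained.

**Proposition 3.** *Let $d$ match the samples and be $\sqrt{1+\varepsilon}$-Lipschitz into $\|\cdot\|_*$, with $0\le\varepsilon\le1$. On every mirror,*
$$\|(b,c)-(b^0,c^0)\|\le L(k+1)\sqrt\varepsilon.$$
*If $m,m'$ are linked, $\xi\in P_m$, $\xi'=T_{mm'}\xi\in P_{m'}$ and $|t|\le k$, then*
$$|a(x_m(\xi,t))-a(x_{m'}(\xi',t))|^2\le12(k+1)\sqrt\varepsilon.$$

**Proposition 4.** *Let $0\le\sigma\le\kappa$. Assign a $\frac12$-Lipschitz function $F_q:K\to[(j-1)\sigma,j\sigma]$ to every chart of every block $j$. Suppose these functions satisfy (3) for all wires and vanish at the terminal $(q^\circ,\xi^\circ)$ of the first copy. Then some interpolant satisfies $a(x_m(\xi,0))=F_q(\xi)$ for every chart $q$, every node $m$ on its bus, and every $\xi\in K$.*

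**Lemma 1.** *The samples always have an interpolant with $a\equiv0$. If the matching system is rigid, then $J\le C_0:=2W+r+7$. If it is $\sigma$-flexible, then some interpolant attains $a=k\sigma$ in $\mathcal X$.*

*Proof.* Apply Proposition 4 with all $F_q=0$. Replacing $a$ by zero preserves (2) and the samples, which proves the first claim.

Suppose the system is rigid. Fix an interpolant and an integer $|t|\le k$. By Proposition 3 with $\varepsilon=0$, the function $F_q(\xi)=a(x_m(\xi,t))$ does not depend on the node $m$ of the bus of $q$. Following each wire gives (3). Rigidity, the joining rules and the anchor now force the value zero at both terminals of every copy.

Call $x_m(\xi^\circ,t)$ a *reference point* if $|t|\le k$ is an integer and $m$ lies on the bus of $q^\circ$ in some copy. Adding distances over the five factors of $\mathcal X$ shows that each point of $\mathcal X$ is within
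$$(r+1)+(2W+1)+3+1+1=C_0$$
of a reference point. Since $a$ is 1-Lipschitz and vanishes there, $J\le C_0$.

Suppose instead that $F$ witnesses $\sigma$-flexibility, and truncate it to $[0,\sigma]$. Use $(j-1)\sigma+F$ on each odd copy $j$ and $j\sigma-F$ on each even copy $j$. These functions satisfy the joining rules.

On the auxiliary chart of a rule, use $F_q\circ\operatorname{proj}_K\circ H_\nu$, where $q$ is the rule's first chart. For a joining rule, take this chart from the earlier copy. Proposition 4 applies, and one terminal of the last copy has value $k\sigma$. ∎

## IV. Limits of Support Estimation

We first show that the exact support cannot be approximated.

**Theorem 1 [Uncomputability].** *Let $n=12$, with side information (2). There are a constant $C_0$ and an algorithm that maps positive integers $N,\Lambda$ to an instance with the following properties:*

1. *The samples come from an admissible map with $a\equiv0$.*
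2. *If $\mathsf M$ halts on $N$, then $J\le C_0$.*
3. *If $\mathsf M$ does not halt on $N$, then $J\ge\Lambda$.*

*Consequently, let an algorithm return a rational upper bound $\hat J\ge J$ on every instance. For each $\Lambda$, there are infinitely many $N$ for which $J\le C_0$ and $\hat J\ge\Lambda$.*

*Proof.* Apply Lemma 1 to the system of Proposition 2, with $k=4500\Lambda$. Here $r=8$, and $W$ depends only on $\mathsf M$. This proves the three properties.

If $\mathsf M$ does not halt on $N$, then $\hat J\ge\Lambda$. If $\hat J<\Lambda$ held for all but finitely many halting inputs, this test and a finite table would decide halting. ∎

The same construction rules out an exact test of the side information against data.

**Theorem 2 [Model Invalidation].** *There is an integer $n_s$ such that it is undecidable whether $n_s$ samples in $\mathbb Q^{12}\times\mathbb Q^{12}$ are matched by a map on $\mathbb R^{12}$ satisfying (2).*

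*Proof.* Use the system of Proposition 2 with $k=1$. For a node $m$ on the bus of $q_S$, add the sample $(1/4500,b^0,c^0)$ at $x_m(\xi^*,0)$.

If $\mathsf M$ halts, every interpolant of the original samples has $a=0$ there. Otherwise, the interpolant built in Lemma 1 has $a=1/4500$ there, and its other components match by Proposition 3.

Only one polytope of the matching system depends on $N$, and it is defined by a fixed number of inequalities. The number of samples is therefore bounded, and repeating samples makes it constant. ∎

Equivalently, the 1-Lipschitz extension problem from finite subsets of Euclidean $\mathbb R^{12}$ into $(\mathbb R^{12},\|\cdot\|_*)$ is undecidable. By [13], no finite system of polynomial inequalities with rational coefficients characterizes the consistent $n_s$-tuples, even with auxiliary variables. This includes semidefinite descriptions with rational coefficients.

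The samples above meet the bounds with equality. To describe what a margin changes, let $Y\subset\mathcal X$ be a finite rational set that contains the sample locations and is within distance $h$ of every point of $\mathcal X$. Consider assignments $(d_y)_{y\in Y}$ that match the samples and satisfy (2) pairwise. Let $J_h$ be the largest value of $|a_y|$ over these assignments and over $y\in Y$. It is obtained from $2|Y|$ second-order cone programs.

**Proposition 5.** *Consider an instance with at least two sample locations, and let $\rho$ be their minimum separation. Then $J\le J_h+h$, and $J_h\to J$ as $h\to0$. If the instance has margin $\mu$ and $25nh\le\rho$, then*
$$J_h-J\le\frac{19\operatorname{diam}\mathcal X}{\mu}\sqrt{\frac{nh}{\rho}}.$$

Grid refinement thus converges on all these instances. By Theorem 1, no algorithm can always choose a sufficient mesh from the data. A known margin supplies such a mesh, but the grid is exponential in $n$. The next result shows that polynomial time is unattainable unless P = NP.

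**Theorem 3 [Hardness with a Margin].** *Fix $\Lambda\ge1$. Consider instances of (2) in which $n$ is part of the input and a valid margin $\mu$ is supplied, with the integer $1/\mu$ written in unary. Computing a number in $[J,\Lambda J]$ is NP-hard.*

*Proof.* Take a 3-SAT formula with $p$ variables and $g$ clauses, each clause on three distinct variables. Use coordinates $\xi_0,\dots,\xi_p$, and identify the assignments with $\{0\}\times\{\pm1\}^p$.

Let $K=\{\|\xi\|_1\le p\}$. Let $P_j\subset K$ be the set on which the three signed coordinates of clause $j$ sum to at least $-1$. It has $O(p^2)$ vertices. It contains the assignments that satisfy clause $j$, and has distance at least $2/\sqrt3>1$ from the others.

Use charts $0,\dots,g$ and rules $(j-1,j,P_j,I)$. In charts $0$ and $g$, add for each $i\ge1$ a rule on $K$ that changes the signs of $\xi_0$ and $\xi_i$. The terminals are the point $(0,1,\dots,1)$ in the charts $q^\circ=g$ and $q^*=0$.

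Let $A_j$ be the set of assignments satisfying the first $j$ clauses. If the formula is unsatisfiable, then
$$F_j(\xi)=\tfrac12\max\{0,\ 1-\operatorname{dist}(\xi,A_j)\}$$
is a solution, with $F_g=0$. After scaling by $\kappa/p$, the system is $\sigma$-flexible with $\sigma=\kappa/(2p)$. If the formula is satisfiable, at most $2p+g$ rule applications connect the terminals.

Build the instance with $k=\lfloor2\Lambda(C_0+1)/\sigma\rfloor+1$, where $C_0$ is given by Lemma 1 for this system. Multiply all sample values by $1-\mu$, with $\mu\le1/5$ chosen below. By Lemma 1, the result has margin $\mu$. In the unsatisfiable case,
$$J\ge(1-\mu)k\sigma>\Lambda(C_0+1).$$

In the satisfiable case, every reference point is connected to an anchor by at most $M$ link crossings of the kind in Proposition 3. Here $M$ is bounded by a fixed polynomial in the formula size. For any interpolant $d$, that proposition applies to $d/(1-\mu)$ with $\varepsilon=(1-\mu)^{-2}-1\le3\mu$.

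Choose $1/\mu$ to be a polynomially bounded integer such that
$$12(k+1)M^2\sqrt{3\mu}\le1.$$
Then $|a|\le1$ at all reference points, so $J\le C_0+1$. A number in $[J,\Lambda J]$ therefore decides satisfiability. ∎

## V. Example: Constraint Tightening for a Linear Nominal Model

Let $C_0$ be the constant of Theorem 1, set $\eta=1/(200(C_0+1))$, and consider
$$x_{t+1}=u_t+\eta\,d(x_t),\qquad x_t,u_t\in\mathbb R^{12},$$
where $d$ satisfies (2). The nominal model is difference flat, with flat output $x$ and a linear reconstruction map.

The inputs $u_t=x_{t+1}-\eta d_t$ visit the samples of an instance in any order, and can then hold the last state. Choose a box $\mathcal U$ containing these inputs. The data then form a single feasible trajectory.

With zero error feedback, the error dynamics are $e_{t+1}=\eta d_t$. For a support estimate $\hat{\mathcal D}$, the tightened state constraints of [3] therefore lie in the Pontryagin difference $\mathcal X\ominus\eta\hat{\mathcal D}$.

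**Corollary 1.** *Let an algorithm return a rational box or ellipsoid $\hat{\mathcal D}\supseteq\mathcal D^\star$ on every instance with $n=12$. Fix an integer $\Lambda>2/\eta$. For infinitely many $N$, the instance of Theorem 1 has $\mathcal X\ominus\eta\hat{\mathcal D}=\emptyset$, although $\mathcal X\ominus\eta\mathcal D^\star$ contains the concentric box with 99% of each side length of $\mathcal X$.*

*Proof.* If $\mathsf M$ does not halt, $\mathcal D^\star$ contains points with $a=0$ and with $a=\Lambda$. The first side of $\mathcal X$ has length two, so $\mathcal X\ominus\eta\hat{\mathcal D}$ is empty. Emptiness is decidable, so it must also occur for infinitely many halting inputs.

For a halting input, every point of $\mathcal X$ is within $C_0$ of a reference point. At that point, every interpolant has $a=0$, $b\in\{0,1\}$ and $c=(L\xi^\circ,0,Lt)$. All half-widths of $\mathcal X$ are at least one, and the last is $k$. Hence each $|d_i|$ is at most $2(C_0+1)$ times the corresponding half-width. Multiplying by $\eta$ proves the claim. ∎

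## VI. Conclusion

For one constraint of gain type, the graph envelope used in [3] is already optimal. For the two Lipschitz bounds (2) in dimension twelve, no algorithm can always provide a valid support within a constant factor of the exact one. A general near-optimality guarantee for this step of the design must therefore restrict the side information or the data.

These results concern estimation from a given finite data set, and do not limit what further experiments might reveal. A known margin restores computability for (2), although approximation stays NP-hard in variable dimension. We have not determined the smallest dimension in which undecidability occurs.

## Appendix

### A. Proof of Proposition 1

Necessity is immediate. For sufficiency, add the given point to the samples, and choose orthonormal vectors $e_i$, one per sample. The assignment
$$(Gz_i,\ \gamma e_i/\sqrt2)\mapsto Ad_i-Bz_i$$
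is well defined and 1-Lipschitz. Let $g$ be a Kirszbraun extension, and let $A^+$ be a right inverse of $A$. Set
$$D(z)=\{A^+(Bz+g(Gz,0))\}\cup\{d_i:z_i=z\}.$$
Each point of this graph satisfies $Ad-Bz=g(Gz,w)$, where $w$ is zero or some $\gamma e_i/\sqrt2$. Any two such vectors $w$ have squared distance at most $\gamma^2$, which gives the constraint. ∎

### B. Proof of Proposition 2

We work before the scaling by $1/900$.

*Halting case.* Let $(\ell_1,\ell_2)$ be the final counter values, and let $N'\ge N$ bound the counters during the run. Take any solution and let $|y|=|y'|=1$. By continuity and the two rotation rules, we can write
$$F_{q_S}(\omega^N,1,y,y')=G(y),\qquad F_{q_H}(\omega^{\ell_1},\omega^{\ell_2},y,y')=G'(y').$$
If $0\le\operatorname{Re}(y-y')\le s_{N'}$, the entry rule and every rule along the run apply. Hence $G(y)=G'(y')$.

Taking $y=y'$ gives $G=G'$. It follows that $G$ is locally constant on the circle, so $G(-1)=G(1)$. The system is rigid.

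*Non-halting case.* A *path* is a finite sequence of jumps and moves. A *jump* changes $\xi$ within one chart and costs its Euclidean length. A *move* applies a rule in either direction and costs nothing. We show that every path between the terminals costs at least $2/5$.

First consider a path of cost $\delta$ from $q_S$ to $q_H$ that visits neither chart in between. It begins with the entry rule, at some value $s=s_0\in[0,s_N]$. We claim that
$$s_0\le4\delta.\tag{7}$$

Suppose $s_0>4\delta$. Track integers $\ell_1,\ell_2$, starting at $(N,0)$ and changing by $\pm1$ whenever the corresponding $p_i$ is multiplied by $\omega^{\pm1}$. The moves on this path are isometries that fix $y$ and $y'$. Thus, throughout the path,
$$|p_i-\omega^{\ell_i}|\le\delta,\qquad s\ge s_0-\sqrt2\,\delta.$$
We prove by induction along the path that
$$\ell_i\ge0,\qquad |\omega^j-1|>\delta\quad\text{for }1\le j\le\ell_i.\tag{8}$$
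This holds initially because $s_N\ge s_0>\delta$.

At a move that changes counter $i$, let $\ell\ge0$ be the larger of its two values. The condition of the rule gives
$$|\omega^\ell-1|\ge s-\delta\ge s_0-(1+\sqrt2)\delta>\delta.$$
Hence $\ell\ge1$, and (8) is preserved. At a zero-test move, $|\omega^{\ell_i}-1|\le\delta$, so (8) forces $\ell_i=0$.

Every move after entry is therefore a valid step of $\mathsf M$, taken forwards or backwards. For a deterministic machine, both directions preserve the property of eventually halting, an observation that goes back to Post [15]. The path reaches $q_H$, so $\mathsf M$ halts on $N$. This contradiction proves (7).

Define $\Phi=\operatorname{Re}y$ on $q_S$ and $\Phi=\operatorname{Re}y'$ on $q_H$. Cut a path between the terminals at each of its points in these two charts, and consider a piece of cost $\delta$.

- If the piece is a rotation move within $q_S$ or $q_H$, it preserves $\Phi$.
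- Any other piece with both ends in the same chart changes $\Phi$ by at most $\delta$.
- A piece between the two charts changes $\Phi$ by at most $s_0+\delta\le5\delta$, by (7) applied to the piece or its reverse.

The values of $\Phi$ at the terminals differ by two, so the total cost is at least $2/5$.

Let $\Gamma_q(\xi)\in[0,\infty]$ be the infimum of the costs of paths from $(q_S,\xi^\circ)$ to $(q,\xi)$. The functions $F_q=\frac12\min\{\Gamma_q,2/5\}$ are $\frac12$-Lipschitz and invariant under moves. Their terminal values are $0$ and $1/5$. Scaling arguments and values by $1/900$ completes the proof. ∎

### C. Proof of Proposition 3

Write $g=(b,c)$ and $g^0=(b^0,c^0)$. On a mirror, $g^0$ is affine. Since $1+9/16=L^2$, equations (5) and (6) give $\|\Delta g^0\|=L\|\Delta x\|$.

Express a point of the mirror as a convex combination $x=\sum\lambda_ix_i$ of its vertices, all of which are samples. Put $V=\sum\lambda_i\|x-x_i\|^2$. The mirror lies in a ball of radius $k+1$, so $V\le(k+1)^2$. The variance identity gives
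$$\|g(x)-g^0(x)\|^2+L^2V=\sum_i\lambda_i\|g(x)-g(x_i)\|^2\le(1+\varepsilon)L^2V.$$
Thus $\|g(x)-g^0(x)\|\le e:=L(k+1)\sqrt\varepsilon$.

Now let $m'=m+v$. By (4) and (5), the two points in the statement differ by $(\ell v,0)$, where
$$\ell=1-\tau_m(\xi)-\tau_{m'}(\xi')\in(0,2).$$
Their parities are opposite, so $|\Delta b^0|=\ell$. Hence $|\Delta b|^2\ge\ell^2-4e\ell$, and
$$|\Delta a|^2\le(1+\varepsilon)\ell^2-|\Delta b|^2\le4\varepsilon+8e\le12(k+1)\sqrt\varepsilon.$$
∎

### D. Proof of Proposition 4

We first construct a map on $\mathbb R^{r+3}$, beginning with the disjoint closed balls of radius $1/8$ around the nodes. A point of such a ball is written $m+\zeta$.

*Step 1: Folded coordinates.* For $v\in V_m$, put
$$\Psi_v(\zeta)=\big(E_{m,v}^\top\zeta,\ \langle v,\zeta\rangle,\ \operatorname{dist}(\zeta,\ \mathbb Rv+\operatorname{range}E_{m,v})\big).$$
This map is 1-Lipschitz and preserves norms. By (4), $\Psi_w=\Psi_v\circ S_{vw}$.

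Define $(\pi,\beta,\varrho)=\Psi_w(\zeta)$, where $w\in V_m$ maximizes $\langle w,\zeta\rangle$. If two directions tie, their reflection fixes $\zeta$, so the definition is unambiguous. The resulting map is 1-Lipschitz on each of finitely many closed convex cones covering the space, and is therefore 1-Lipschitz. At $\zeta=\iota_m\xi$ it equals $(\xi,\tau_m(\xi),0)$.

Let $m'=m+v$ be linked to $m$, write $T=T_{mm'}$, and use primes for quantities at $m'$. We claim that
$$\|T\pi-\pi'\|^2+(1-\beta-\beta')^2\le\|v+\zeta'-\zeta\|^2.\tag{9}$$
Let $w,w'$ be the maximizing directions, and put $\hat\zeta=S_{vw}\zeta$ and $\hat\zeta'=S_{-v,w'}\zeta'$. By (4), the left side of (9) is the squared norm of an orthogonal projection of $v+\hat\zeta'-\hat\zeta$.

If $w\ne v$, then
$$\langle v-w,\zeta\rangle\le0,\qquad \langle v-w,v+\hat\zeta'\rangle\ge1-\tfrac14>0.$$
So the reflection moves $\zeta$ to the side of its hyperplane that contains $v+\hat\zeta'$, and does not increase their distance. If $w=v$, it does nothing. The same argument at $m'$, with the point $\zeta-v$, gives
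$$\|v+\hat\zeta'-\hat\zeta\|\le\|v+\hat\zeta'-\zeta\|\le\|v+\zeta'-\zeta\|.$$
This proves (9).

*Step 2: The components $a$ and $b$.* The wire equations hold only on their polytopes, so we create slack outside them. Set
$$\tilde\pi=\operatorname{proj}_{P_m}\pi,\qquad \delta=\|\pi-\tilde\pi\|,\qquad \tilde\beta=\sqrt{(\beta+\kappa)^2+\delta^2}-\kappa.$$
Projection onto a convex set is firmly nonexpansive, so $\|\Delta\tilde\pi\|^2+|\Delta\delta|^2\le\|\Delta\pi\|^2$. Hence $(\tilde\pi,\tilde\beta,\varrho)$ is 1-Lipschitz in $\zeta$. It still equals $(\xi,\tau_m(\xi),0)$ at $\iota_m\xi$ for $\xi\in P_m$. On the ball,
$$\max\{\beta,-\kappa\}\le\tilde\beta\le\tfrac18+\kappa.$$

Let $F_m=F_q$ if $m$ is on the bus of $q$, or is an interior node of a wire starting at that bus. Define
$$a=F_m(\tilde\pi),\qquad b=\chi_m+(-1)^{\chi_m}\tilde\beta.$$
The pair $(a,b)$ is 1-Lipschitz on each ball. It remains to compare different balls.

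For linked nodes, put $e=\tilde\beta-\beta\ge0$. Then $\delta^2=e(\tilde\beta+\beta+2\kappa)\le e$, and likewise at $m'$. Both values of $a$ are values of one $\frac12$-Lipschitz function, where (3) is used on the last link of a wire. Thus
$$|\Delta a|\le\tfrac12\|T\tilde\pi-\tilde\pi'\|\le\tfrac12(\|T\pi-\pi'\|+\delta+\delta'),$$
and so $|\Delta a|^2\le\|T\pi-\pi'\|^2+e+e'$. On the other hand,
$$\begin{aligned}|\Delta b|^2&=(1-\beta-\beta')^2-(e+e')(2-\beta-\beta'-\tilde\beta-\tilde\beta')\\&\le(1-\beta-\beta')^2-(e+e').\end{aligned}$$
Adding these bounds and using (9) proves the Lipschitz inequality for linked balls.

For unlinked nodes, let $R=\|m-m'\|\ge\sqrt2$, and put $j(m)=\lceil\langle e_1,m\rangle/(2W)\rceil$. A wire starting in block $j$ stays within the column ranges of blocks $j-1$ and $j$. Hence $F_m$ takes values in $[(j(m)-1)\sigma,(j(m)+1)\sigma]$.

The $e_1$-coordinates of nodes are integers, so $|j(m)-j(m')|\le R$. Therefore
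$$|\Delta a|+|\Delta b|\le\kappa(R+2)+(1+2\kappa)\le R-\tfrac14.$$
The last quantity is the distance between the two balls. Thus $(a,b)$ is 1-Lipschitz on the union of the balls, and Kirszbraun's theorem extends it to $\mathbb R^{r+3}$.

*Step 3: The component $c$.* On each ball, set $G=(L\tilde\pi,\frac34\tilde\beta,L\varrho)$. Within that ball,
$$|\Delta b|^2+\|\Delta G\|^2=L^2\|\Delta(\tilde\pi,\tilde\beta,\varrho)\|^2\le L^2\|\Delta\zeta\|^2.$$
On $\iota_mP_m$ we have $\|G\|\le2\kappa$. On the boundary of the ball,
$$\tfrac18=\|(\pi,\beta,\varrho)\|\le\|(\delta,\beta+\kappa,\varrho)\|+2\kappa\le\|(\tilde\beta,\varrho)\|+3\kappa,$$
so $\|G\|\ge\frac34(\frac18-3\kappa)>4\kappa$ there.

Let $\Theta$ be the radial map that changes the length of a vector from $\ell$ to $\min\{\ell,\max\{0,4\kappa-\ell\}\}$. Its radial and tangential stretching factors are at most one, so it is 1-Lipschitz.

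Define $c$ on each ball as the first $r+1$ coordinates of $\Theta(G)$, and set $c=0$ elsewhere. Then $c$ vanishes on the boundaries of the balls, and $(b,c)$ satisfies the second bound in (2) on each ball. That bound also holds outside the open balls, because $b$ is 1-Lipschitz. Cutting any segment at the boundaries proves it globally. At $m+\iota_m\xi$ with $\xi\in P_m$, we have $c=(L\xi,\frac34\tau_m(\xi))$.

*Step 4: The last coordinate.* For $(z,t)\in\mathbb R^{r+3}\times\mathbb R$, define
$$d(z,t)=\big(\max\{0,\min\{a(z),k-|t|\}\},\ b(z),\ c(z),\ Lt\big).$$
Its first component changes by at most $\max\{|\Delta a|,|\Delta t|\}$, so both bounds in (2) hold. That component vanishes at $t=\pm k$ and at the anchors. The other components agree with (6) on all mirrors, so $d$ is an interpolant. Finally, $0\le F_q\le k\sigma\le k$, so the required values at $t=0$ are unchanged. ∎

### E. Proof of Proposition 5

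Restricting an interpolant to $Y$ gives $J\le J_h+h$. For the other direction we average over balls, following Begun's proof of Bourgain's almost extension theorem [16].

Let $(d_y)$ be an optimal assignment. Define $f(x)=d_y$, where $y$ is a point of $Y$ nearest to $\operatorname{proj}_{\mathcal X}x$, with ties broken in a fixed order. Then $\|\Delta f\|_*\le\|\Delta x\|+2h$.

Put $\alpha=\sqrt{nh/\rho}\le1/5$ and $s=\alpha\rho\ge h$. Let $g(x)$ be the average of $f$ over the ball of radius $s$ centred at $x$. Write $V_n$ and $V_{n-1}$ for the volumes of balls of radius $s$ in dimensions $n$ and $n-1$.

Translate the ball by $\theta v$, with $\|v\|=1$ and $\theta>0$. The integral of $f$ along a chord of length $\ell$ parallel to $v$ changes by at most $\theta(\ell+2h)$ in norm. Integrating over the chords and using $V_n\ge2sV_{n-1}/n$ gives
$$\operatorname{Lip}(g)\le1+2hV_{n-1}/V_n\le1+nh/s=1+\alpha.$$
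Also, $\|g(y)-d_y\|_*\le s+h\le2s$ on $Y$.

For each distinct sample, add the correction $(d_t-g(x_t))\max\{0,1-2\|x-x_t\|/\rho\}$. The supports of these corrections have disjoint interiors. The corrected map $\tilde g$ therefore matches the samples, is $(1+5\alpha)$-Lipschitz, and differs from $(d_y)$ by at most $4s$ on $Y$.

As $h\to0$, the Arzelà–Ascoli theorem gives locally uniform subsequential limits of these maps, and every such limit is an interpolant. Hence $\limsup J_h\le J$.

Now let $d^0$ be a $(1-\mu)$-Lipschitz interpolant, and set $\lambda=5\alpha/(5\alpha+\mu)$. The map $(1-\lambda)\tilde g+\lambda d^0$ is 1-Lipschitz and matches the samples. Since $\tilde g$ and $d^0$ agree at a sample, they differ by at most $3\operatorname{diam}\mathcal X$ on $\mathcal X$. Consequently,
$$J_h-J\le4s+3\lambda\operatorname{diam}\mathcal X\le\frac{19\alpha\operatorname{diam}\mathcal X}{\mu}.$$
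∎
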